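\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{On L\'{e}vy Mixtures That Preserve Unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brownian motion with drift is unimodal at every independent unimodal random time. We ask which other L\'{e}vy processes have this property. Only Brownian motion has it for all drifts, which characterizes normal variance-mean mixtures. For a process with a given nonzero mean we obtain a necessary and sufficient condition. It forbids jumps in the direction of the mean but allows some in the opposite direction. A non-Gaussian stable process has the property iff it is symmetric, or has mean zero, jumps of one sign, and index at least $3/2$. We also prove a converse to Holgate's theorem on Poisson mixtures.
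\end{abstract}

\section{Introduction}
Let $L=(L_t)_{t\geq 0}$ be a real L\'{e}vy process with Gaussian variance $\sigma^2$ and L\'{e}vy measure $\nu$ (Sato 1999). By a L\'{e}vy mixture we mean the distribution of
\begin{equation}
\label{mix}
Y=\beta X+L_X,
\end{equation}
where $\beta\in\mathbf{R}$ and $X\geq 0$ is independent of $L$. When $L$ is a Brownian motion these are the normal variance-mean mixtures of Barndorff-Nielsen, Kent and S{\o}rensen (1982). Versions with jumps are used to model stochastic volatility (Carr, Geman, Madan and Yor 2003).

A finite measure on $\mathbf{R}$ is unimodal if its distribution function is convex to the left of some point and concave to the right of it. Yu (2011) proved that, in the Brownian case, $Y$ has a unimodal density whenever $X$ does, whatever the value of $\beta$. We ask how far this depends on normality. Say that a process $M$ {\it preserves unimodality} if $M_X$ is unimodal for every unimodal $X\geq 0$ independent of $M$, and put
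$$B(L)=\{\beta\in\mathbf{R}:\ \beta t+L_t\ \mbox{preserves unimodality}\}.$$
We allow $X$ an atom at its mode. Admitting only smooth mixing densities gives the same notion, since unimodality passes to weak limits.

\begin{theorem}
\label{thm1}
Let $L$ be a L\'{e}vy process. In parts (ii)--(iv) assume that $EL_1=0$, $L\not\equiv 0$ and $\beta>0$.
\begin{itemize}
\item[i]
If $\nu=0$ then $B(L)=\mathbf{R}$. Otherwise $B(L)$ is compact, and possibly empty.
\item[ii]
If $\beta\in B(L)$, then $L$ has no positive jumps.
\item[iii]
If $\beta\in B(L)$, then $Ee^{\theta|L_1|}<\infty$ for some $\theta>0$, and
$$\liminf_{\theta\to\infty}\ \theta^{-3/2}\log Ee^{\theta L_1}>0.$$
\item[iv]
There is an absolute constant $\epsilon_0>0$ such that $[0,\beta]\subset B(L)$ whenever $L$ has no positive jumps, each $L_t$ is unimodal, and
$$\int_{-\infty}^0 x^2e^{2\beta|x|/\sigma^2}\,\nu({\rm d}x)\leq\epsilon_0\sigma^2,\quad \sigma>0.$$
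\end{itemize}
\end{theorem}

The first sentence of part (i) is Yu's theorem. The second shows that it characterizes Brownian motion among all L\'{e}vy processes. Negative $\beta$ are covered by passing to $-L$. Thus a process with jumps of both signs and a finite nonzero mean never preserves unimodality. In practical terms, a variance gamma or normal inverse Gaussian process with nonzero mean can produce multimodal data when run on a unimodal clock, although it is unimodal at each fixed time. Part (iii) excludes heavy tails, and also nondegenerate processes of bounded variation. Part (iv) shows that jumps are nevertheless possible. For example, if $W$ is a standard Brownian motion and $G$ an independent standard gamma process, then $L_t=W_t+ct-G_{ct}$ has $[0,1/4]\subset B(L)$ for $0<c\leq\epsilon_0/4$.

To state an exact criterion, let $M\not\equiv 0$ be a L\'{e}vy process with no positive jumps and $EM_1\geq 0$. Let $\psi(\theta)=\log Ee^{\theta M_1}$, and let $\Phi$ be the inverse of $\psi$ on $[0,\infty)$. The first passage time of $M$ to a level $y>0$ has Laplace transform $e^{-y\Phi(q)}$, and $\Phi$ is a Bernstein function (Kyprianou 2014, Chapter 3). Hence $\Phi(q)/q$, $\Phi'(q)$ and $e^{-y\Phi(q)}$ are completely monotone, and there are positive measures $H_y$ on $[0,\infty)$ with
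\begin{equation}
\label{H}
\int e^{-qt}H_y({\rm d}t)=\frac{\Phi(q)\Phi'(q)}{q}\,e^{-y\Phi(q)},\quad q,y>0.
\end{equation}
They increase in the likelihood ratio order if, for all Borel sets $A,A'$ with $A$ entirely to the left of $A'$,
\begin{equation}
\label{lr}
H_y(A)H_z(A')\geq H_y(A')H_z(A),\quad 0<y<z.
\end{equation}
If $H_y({\rm d}t)=H(t,y)\dd t$ with $H$ continuous, then (\ref{lr}) says that $H$ is totally positive of order two (TP$_2$; Karlin 1968). The next result answers our question for every process with a finite nonzero mean.

\begin{theorem}
\label{thm2}
Let $M$ be a L\'{e}vy process with $0<EM_1<\infty$. Then $M$ preserves unimodality iff all of the following hold.
\begin{itemize}
\item[i]
Each $M_t$ is unimodal.
\item[ii]
The process $M$ has no positive jumps.
\item[iii]
The measures defined by (\ref{H}) satisfy (\ref{lr}).
\end{itemize}
\end{theorem}

For stable processes the answer is explicit, and no moment assumption is needed.

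\begin{theorem}
\label{thm3}
Let $M$ be a nondegenerate stable process of index $0<\alpha<2$, with arbitrary skewness and drift. Then $M$ preserves unimodality iff one of the following holds.
\begin{itemize}
\item[i]
The distribution of $M_1$ is symmetric about zero.
\item[ii]
We have $\alpha\geq 3/2$ and $EM_1=0$, and all jumps of $M$ have the same sign.
\end{itemize}
\end{theorem}

Our question is modeled on that of Ibragimov (1956), who showed that convolution with a nondegenerate law preserves unimodality iff that law is log-concave. Bertin and Theodorescu (1995) study preservation under mixing. Much is known about unimodality at fixed times; in particular, self-decomposable laws, and so stable laws, are unimodal (Yamazato 1978). For log-concavity, fixed times already single out Brownian motion with drift (Watanabe 1991). For unimodality they do not, and we know of no earlier converse to Yu's theorem.

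Yu's proof rests on two features of the Gaussian transition density $p_t(y)$ for $y>0$: it is totally positive, and $\int_0^\infty p_t(y)\dd t$ does not depend on $y$. The second holds for every process with positive mean and no positive jumps, so Theorem~\ref{thm1} shows that it cannot be avoided. The first is not needed in general, since in Theorem~\ref{thm3}(ii) the kernel $p_t(y)$ is not even TP$_2$. There we use instead a log-concavity property of Wright functions, due to Ferreira and Simon (2024).

Outside the stable family we do not classify the processes whose mean is zero, infinite or undefined. Section~2 treats counting processes, and Section~3 contains the proofs of Theorems~\ref{thm1}--\ref{thm3}.

\section{A Discrete Analogue}
Holgate (1970) showed that a Poisson mixture with a unimodal mixing distribution has a unimodal probability mass function. This too is a characterization. Here and below we leave mixing measures unnormalized, and $\delta_r$ denotes a unit mass at $r$.

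\begin{theorem}
\label{thm4}
Let $N\not\equiv 0$ be a L\'{e}vy process with values in $\{0,1,\ldots\}$. Then $N_X$ has a unimodal probability mass function for every independent unimodal $X\geq 0$ iff $N$ is a Poisson process.
\end{theorem}

\begin{proof}
Sufficiency is Holgate's theorem. Let $\lambda$ be the total jump rate and $\lambda_1$ the rate of unit jumps, and suppose $\lambda_1<\lambda$. If $\lambda_1=0$ then $N_1$ is not unimodal. Otherwise
$$P(N_t=1)=\lambda_1te^{-\lambda t},\qquad P(N_t=2)\geq(\lambda_1t)^2e^{-\lambda t}/2.$$
Mix with Lebesgue measure on $[0,r]$ plus $\delta_r/(\lambda P(N_r=2))$. The resulting masses satisfy
$$f(0)\geq\frac{1-e^{-\lambda r}}{\lambda},\qquad f(1)\leq\frac{\lambda_1}{\lambda^2}+\frac{2}{\lambda\lambda_1r},\qquad f(2)\geq\frac1\lambda.$$
For large $r$ this gives $f(1)<\min\{f(0),f(2)\}$.
\end{proof}

\section{Derivation of Main Results}
The words increasing and decreasing are used in the weak sense. Preservation of unimodality is unaffected by linear changes of space and time. A unimodal law on $[0,\infty)$ is a weak limit of laws with unimodal $C^1$ densities compactly supported in $(0,\infty)$: truncate it, and convolve with a smooth log-concave density supported on $[\eta,2\eta]$. It therefore suffices to test such densities, which we call {\it regular}.

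For a L\'{e}vy process $M$ and $0<r\leq\infty$, write
$$U_r(A)=\int_0^rP(M_t\in A)\dd t,\qquad I_x=(x,x+1),\qquad \tau=\inf\{t:M_t\in I_2\}.$$

\begin{lemma}
\label{lem1}
If $\mu$ is unimodal and $x<y<z$, then $\mu(I_y)\geq\min\{\mu(I_x),\mu(I_z)\}$. Moreover, every L\'{e}vy process satisfies
\begin{equation}
\label{max}
U_r(I_2)\leq P(\tau<r)\sup_{-1\leq x\leq 0}U_r(I_x).
\end{equation}
\end{lemma}

\begin{proof}
If $m$ is a mode of $\mu$, then $\mu(I_x)$ increases for $x\leq m-1$, is concave on $[m-1,m]$, and decreases for $x\geq m$. This gives the first claim. The second follows from the strong Markov property, since $M_\tau\in[2,3]$ when $\tau<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}, parts (i) and (ii)]
If $\nu=0$ then $B(L)=\mathbf{R}$ by Yu (2011, Theorem 1), or trivially if $\sigma=0$. The set $B(L)$ is always closed, by taking weak limits. Suppose $\nu\neq 0$. Since we may replace $L$ by $-L$, it suffices to show that $B(L)$ is bounded above. Rescale space so that $\nu(\{|x|>10\})>0$. For $\epsilon=1/\beta>0$ consider $M_t=t+L_{\epsilon t}$, which is a linear time change of $\beta t+L_t$.

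Suppose that during $[0,4]$ the process $L_{\epsilon t}$ has exactly one jump of modulus greater than $10$, that this jump occurs before time $1$, and that the process with such jumps removed stays in $(-1,1)$. Then $M$ avoids $I_2$ throughout $[0,4]$. The large jumps are independent of the remainder, so $P(\tau\geq 4)\geq c\epsilon$ for some $c>0$ and all small $\epsilon$. As $\epsilon\to 0$, both $U_4(I_2)$ and $U_4(I_3)$ tend to $1$. Hence, by (\ref{max}), for small $\epsilon$ there is $x\in[-1,0]$ with
$$U_4(I_x)>U_4(I_2)+c\epsilon/2.$$
We also have $P(M_{7/2}\in I_2)\leq P(|L_{7\epsilon/2}|>1/2)\leq C\epsilon$ for some $C>0$. Mix $M$ with Lebesgue measure on $[0,4]$ plus $a\delta_{7/2}$, where $a=c/(2C)$. The mixture $\mu$ satisfies $\mu(I_2)<\mu(I_x)$, while $\mu(I_2)\to 1$ and $\mu(I_3)\to 1+a$. By Lemma~\ref{lem1} it is not unimodal for small $\epsilon$. This proves part (i).

For part (ii) let $M_t=\beta t+L_t$, and suppose there are positive jumps. Rescale so that $\nu((10,\infty))>0$. Since $M_t\to\infty$, the measure $U_\infty$ is finite on bounded sets. Also $P(\inf_tM_t\geq-1)>0$, for otherwise the strong Markov property would give $\inf_tM_t=-\infty$. With positive probability, therefore, $M$ leaves $(-1,1)$ by a jump greater than $10$ and never afterwards falls below $8$. Thus $P(\tau<\infty)<1$. The supremum in (\ref{max}) is positive, so there is $x\in[-1,0]$ with $U_\infty(I_x)>U_\infty(I_2)$.

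Put $K=1+5\beta U_\infty(I_x)$, and choose $s$ so large that
$$U_\infty(I_2)+K(U_\infty-U_s)(I_2)<U_s(I_x).$$
For $r>s$, mix with the unimodal density equal to $1$ on $(0,s]$ and to $K$ on $(s,r]$. The mixture $\mu=U_s+K(U_r-U_s)$ satisfies $\mu(I_2)<U_s(I_x)\leq\mu(I_x)$. By the law of large numbers, $(U_r-U_s)((3,2\beta r))/r\to 1$ as $r\to\infty$. The interval $(3,2\beta r)$ is covered by at most $4\beta r$ intervals $I_z$ with $z\geq 3$. For large $r$ one of them has
$$\mu(I_z)\geq K/(5\beta)>U_\infty(I_x)>\mu(I_2).$$
By Lemma~\ref{lem1}, $\mu$ is not unimodal. This proves part (ii).
\end{proof}

The next lemma explains the role of the measures $H_y$. We write $H_y(h)=\int h\dd H_y$.

\begin{lemma}
\label{lem2}
Let $M\not\equiv 0$ have no positive jumps and $EM_1\geq 0$.
\begin{itemize}
\item[i]
If (\ref{lr}) holds and $X$ has a regular density, then the law of $M_X$ has a unimodal density on $(0,\infty)$.
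\item[ii]
If $M$ preserves unimodality and $\Phi(q)\Phi'(q)\to 0$ as $q\downarrow 0$, then (\ref{lr}) holds.
\item[iii]
If (\ref{lr}) holds and $M$ is not deterministic, then $\liminf_{\theta\to\infty}\theta^{-3/2}\psi(\theta)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the resolvent formula (Kyprianou 2014, Corollary 8.9)
\begin{equation}
\label{res}
\int_0^\infty e^{-qt}P(M_t\in{\rm d}y)\dd t=\Phi'(q)e^{-y\Phi(q)}\dd y,\quad q,y>0.
\end{equation}
Let $g\in C^1[0,\infty)$ vanish at infinity, with $e^{\eta t}g'(t)\to 0$ for some $\eta>0$. We claim that $\int g(t)P(M_t\in\cdot)\dd t$ has a $C^1$ density $f$ on $(0,\infty)$, and that
\begin{equation}
\label{deri}
f'(y)=H_y(g'),\quad y>0.
\end{equation}
For $g(t)=e^{-qt}$ this follows from (\ref{H}) and (\ref{res}). In general, approximate $e^{\eta t}g'(t)$ uniformly by polynomials in $e^{-t}$. This gives finite sums of exponentials $g_n$ such that $e^{\eta t}(|g_n-g|+|g_n'-g'|)\to 0$ uniformly. By (\ref{res}) and (\ref{H}) with $q=\eta$, the corresponding $f_n$ and $f_n'$ converge uniformly on $(0,\infty)$. The claim follows.

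Suppose (\ref{lr}) holds. Let $h=h_+-h_-$ be continuous and exponentially decaying, with $\{h>0\}$ to the left of $\{h<0\}$. Integrating (\ref{lr}) over level sets gives $H_y(h_+)H_z(h_-)\geq H_y(h_-)H_z(h_+)$. Hence
\begin{equation}
\label{cross}
H_y(h)<0\quad\mbox{implies}\quad H_z(h)\leq 0\ \mbox{ for all } z>y.
\end{equation}
Taking $h=g'$ proves part (i).

Suppose (\ref{lr}) fails for some $y<z$. By inner regularity it fails for compact $A,A'$. Approximating their indicators, we find continuous, compactly supported $\phi,\chi\geq 0$, with the support of $\phi$ to the left of that of $\chi$, such that $H_y(\phi)H_z(\chi)<H_y(\chi)H_z(\phi)$. After multiplying $\chi$ by a positive constant we have
$$H_y(\phi-\chi)<0<H_z(\phi-\chi).$$
Let $\omega:[0,\infty)\to[0,1]$ be continuous, zero up to the right end of the support of $\chi$, and one near infinity. Fix $K>\int\phi(t)\dd t$ and put
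$$g(t)=\int_t^\infty\left[\chi(s)-\phi(s)+Kq\,\omega(s)e^{-qs}\right]{\rm d}s.$$
For small $q>0$ we have $g(0)>0$, and $g$ first increases and then decreases to zero. So $g$ is a unimodal mixing density. The last term in the integrand contributes at most $K\Phi(q)\Phi'(q)$ in absolute value to (\ref{deri}). If this tends to zero, then $f'(y)<0<f'(z)$ for small $q$. This proves part (ii).

For part (iii) fix $q>2$. The ratio $(e^{-t}-e^{-qt})/(e^{-t}-e^{-2t})$ decreases in $t>0$. So (\ref{cross}) applies to $h(t)=e^{-t}-e^{-qt}-c(e^{-t}-e^{-2t})$ for every $c$. Consequently $D_q(y)/D_2(y)$ decreases in $y$, where
$$D_q(y)=a(1)e^{-y\Phi(1)}-a(q)e^{-y\Phi(q)},\qquad a(q)=\Phi(q)\Phi'(q)/q.$$
Since $M$ is not deterministic, $\Phi$ is strictly concave and $a$ is strictly decreasing. Thus $0<D_2(0)\leq D_q(0)\leq a(1)$. Differentiating at $y=0$ yields
$$a(q)\Phi(q)-a(1)\Phi(1)=D_q'(0)\leq a(1)|D_2'(0)|/D_2(0).$$
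That is, $\Phi(q)^2\Phi'(q)\leq Cq$ for all $q>2$. Integration gives $\Phi(q)=O(q^{2/3})$, and part (iii) follows.
\end{proof}

On the negative half-line we need only a comparison of the mode with the mean.

\begin{lemma}
\label{lem3}
Suppose a unimodal infinitely divisible law has finite mean $\xi$, and its L\'{e}vy measure $\nu$ is carried by $(-\infty,0)$. Then its distribution function is convex on $(-\infty,\xi)$.
\end{lemma}

\begin{proof}
By Ibragimov's theorem and a weak limit, we may assume that the Gaussian variance $\sigma^2$ is positive. The density $p$ is then smooth. Differentiating the L\'{e}vy--Khintchine formula and inverting the Fourier transform gives the familiar identity
$$(y-\xi)p(y)=-\sigma^2p'(y)+\int_{-\infty}^0x\left[p(y-x)-p(y)\right]\nu({\rm d}x).$$
At a mode the right hand side is nonnegative. Every mode is therefore at least $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
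Let $\beta=EM_1$, and suppose $M$ preserves unimodality. Condition (i) follows by taking $X$ constant, and (ii) follows from Theorem~\ref{thm1}(ii). Since $\Phi(0)=0$ and $\Phi'(0+)=1/\beta$, Lemma~\ref{lem2}(ii) gives (iii).

Conversely, assume (i)--(iii), and let $X$ have a regular density supported in $[\eta,\infty)$, $\eta>0$. By Lemma~\ref{lem3}, $M_X$ has an increasing density on $(-\infty,\beta\eta)$. By Lemma~\ref{lem2}(i), it has a unimodal density on $(0,\infty)$. These intervals overlap, so $M_X$ is unimodal.
\end{proof}

For the tail bound we use Theorem 9 of Foss and Korshunov (2007). It states that if $R,T\geq 0$ are independent and $Ee^{\theta R}=\infty$ for all $\theta>0$, then
\begin{equation}
\label{fk}
\liminf_{t\to\infty}\frac{P(R+T>t)}{P(R>t)+P(T>t)}=1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}, part (iii)]
Let $M_t=\beta t+L_t$. By Theorem~\ref{thm2}, (\ref{lr}) holds, and the growth bound follows from Lemma~\ref{lem2}(iii).

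Let $T$ be the first passage time of $M$ to $1$. Let $R$ be independent of $T$, with law $\beta^2H_1$, so that $R+T$ has law $\beta^2H_2$. By (\ref{H}),
$$Ee^{-qR}=\frac{\beta\Phi(q)}{q}\cdot\beta E\left[Te^{-qT}\right].$$
Both factors are Laplace transforms of probability laws on $[0,\infty)$. Hence $P(R>t)\geq\beta tP(T>t)$. Suppose $R$ has no exponential moment. Then (\ref{fk}) shows that $P(R+T>t)/P(R>t)$ has lower limit $1$. This ratio is at least $1$, and by (\ref{lr}) it increases in $t$. So it is identically $1$, which is impossible as $T>0$.

Thus $R$, and hence $T$, has an exponential moment. It follows that $\Phi$ is analytic at $0$. So is its inverse $\psi$, because $\Phi'(0)\neq 0$. Now $E[e^{\theta M_1};M_1>0]$ is entire, so $E[e^{\theta M_1};M_1\leq 0]$ continues analytically across $\theta=0$. The Laplace transform of a positive measure is singular at its abscissa of convergence. Therefore $Ee^{-\theta M_1}<\infty$ for some $\theta>0$.
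\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}, part (iv)]
Rescale so that $\sigma=1$, let $M_t=\beta t+L_t$, and denote the integral in the hypothesis by $\epsilon$. We may assume $\epsilon\leq 1/2$. The hypothesis persists when $\beta$ is reduced, and $B(L)$ is closed. By Theorem~\ref{thm2} it therefore suffices to prove (\ref{lr}). We write $H_y$ as a contour integral and compare it with the Brownian case.

The exponent $\psi$ extends to $\re\theta\geq-2\beta$, where $|\psi''-1|\leq\epsilon$. Since $\psi(-2\beta)\geq 0$ and $\psi'(0)>0$, it has a zero $-\gamma\in[-2\beta,0)$. Write
$$\psi(\theta)=\tfrac12\theta(\theta+\gamma)b(\theta),\quad\re\theta>-\gamma.$$
Here $b(\theta)$ is twice the divided difference of $\psi$ at $0,-\gamma,\theta$. It is thus an average of values of $\psi''$, and $|b-1|\leq\epsilon$. Define
\begin{equation}
\label{contour}
H(t,y)=\frac{1}{\pi i}\int_{\re\theta=c}\frac{e^{t\psi(\theta)-y\theta}}{(\theta+\gamma)b(\theta)}\dd\theta,\quad t,y>0.
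\end{equation}
Because $\re\psi(c+iu)\leq\psi(c)-u^2/2$, the function $H$ is smooth and does not depend on $c>-\gamma$.

Take $c=0$ and integrate (\ref{contour}) against $e^{-qt}\dd t$. This replaces $e^{t\psi}$ by $1/(q-\psi)$, and the new integrand is $O(|\theta|^{-3})$ in the right half-plane. Its only pole there is $\Phi(q)$. Indeed, $\re\psi''>0$ shows that $\im\psi'(\theta)$ has the sign of $\im\theta$, so the average of $\psi'$ on the segment from $\Phi(q)$ to a nonreal point cannot vanish. Closing the contour to the right gives the right hand side of (\ref{H}). Hence $H_y({\rm d}t)=H(t,y)\dd t$.

Fix $t,y>0$, and let $\theta_0>-\gamma$ solve $\psi'(\theta_0)=y/t$. Substitute
$$\theta=\theta_0+w/\sqrt t,\qquad z=(\theta_0+\gamma)\sqrt t,\qquad Q(w)=t[\psi(\theta)-\psi(\theta_0)]-y(\theta-\theta_0).$$
Then $z>0$, $Q(0)=Q'(0)=0$, and $|Q''-1|\leq\epsilon$ on $\re w>-z$. Consider the complex measure
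$$\frac{1}{2\pi i}\,\frac{e^{Q(w)}}{(z+w)b(\theta)}\dd w$$
on any vertical line in this half-plane. Its total mass $J$ is a positive multiple of $H(t,y)$. When $J\neq 0$, let $\langle\cdot\rangle$ denote integration against it divided by $J$, and put $C(h_1,h_2)=\langle h_1h_2\rangle-\langle h_1\rangle\langle h_2\rangle$. Differentiating (\ref{contour}) gives
$$\frac{\partial^2\log H}{\partial t\,\partial y}=-C(\theta,\psi)=-t^{-3/2}C(w,Q)-yt^{-2}C(w,w).$$
These quantities are real, by conjugate symmetry. Thus $H$ is TP$_2$ provided that
\begin{equation}
\label{signs}
J>0,\qquad C(w,w)<0,\qquad C(w,Q)<0.
\end{equation}
We verify (\ref{signs}) for large $z$ and for bounded $z$. All implied constants are absolute.

For large $z$ use the line $w=iu$, and put $\delta=\epsilon+z^{-2}$. On this line, Cauchy's estimates give $|Q'''|\leq\epsilon/z$ and $|{\rm d}\log b/{\rm d}w|\leq 2\epsilon/z$. The measure is $e^V{\rm d}u/(2\pi z)$, where $V=Q-\log(1+w/z)-\log b$. Since $Q''$ and $b$ are real at $w=0$, we have
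\begin{align*}
\re Q&=-u^2/2+O(\delta u^2),&\im Q&=O(\delta|u|^3/z),\\
\re V&=-u^2/2+O(\delta(1+u^2)),&\im V&=-u/z+O(\delta(|u|+|u|^3)/z).
\end{align*}
The real parts are even in $u$ and the imaginary parts are odd. For small $\delta$ it follows that
$$\re e^V=e^{-u^2/2}+O(\delta e^{-u^2/4}),\qquad z\im e^V=-ue^{-u^2/2}+O(\delta e^{-u^2/4}).$$
Integrating, we obtain, each with error $O(\delta)$,
$$\sqrt{2\pi}\,zJ=1,\quad\langle w^2\rangle=-1,\quad\langle Q\rangle=-\tfrac12,\quad z\langle w\rangle=1,\quad z\langle wQ\rangle=-\tfrac32.$$
Hence $C(w,w)$ and $zC(w,Q)$ both equal $-1+O(\delta)$. There are therefore absolute constants $z_1,\epsilon_1>0$ such that (\ref{signs}) holds for $z\geq z_1$ and $\epsilon\leq\epsilon_1$.

For $z\leq z_1$ use the line $\re w=1$. There $|z+w|\geq 1$, $|b-1|\leq\epsilon$ and $|Q-w^2/2|\leq\epsilon|w|^2/2$. So the integrals of $1,w,w^2,Q,wQ$ differ by $O(\epsilon)$ from their values in the Brownian case $Q=w^2/2$, $b=1$. In that case, with $Z$ standard normal,
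$$\frac{1}{2\pi i}\int_{\re w=1}\frac{e^{w^2/2-xw}}{z+w}\dd w=e^{zx+z^2/2}P(Z>x+z).$$
Let $m$ be the hazard rate of $Z$, so that $m'(z)=m(z)(m(z)-z)$. Differentiating in $x$ at $0$ gives the Brownian values
$$J=e^{z^2/2}P(Z>z),\qquad C(w,w)=-m'(z),\qquad C(w,Q)=\tfrac12\left[zm'(z)-m(z)\right].$$
We have $m(z)>z$ and $0<m'(z)<1$ (Sampford 1953). These three continuous functions thus satisfy (\ref{signs}) on the compact interval $[0,z_1]$. The strict inequalities persist when $\epsilon$ is below an absolute constant. This proves part (iv).
\end{proof}

It remains to treat stable processes. For $1<\alpha<2$ let $S$ be positive stable with $Ee^{-qS}=\exp(-q^{1/\alpha})$, and put
$$\kappa=2-2/\alpha,\qquad h(x)=E\left[(1-x^\alpha S)^{\kappa-1};\ x^\alpha S<1\right],\quad x>0.$$
The function $h$ is positive and continuous, and is a multiple of a Wright function. Lemma~\ref{lem4} is a case of the multiplicative strong unimodality theorem of Ferreira and Simon (2024). We include a proof in our notation.

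\begin{lemma}
\label{lem4}
If $3/2\leq\alpha<2$, then $h(e^v)$ is log-concave in $v\in\mathbf{R}$.
\end{lemma}

\begin{proof}
From $ES^{-s/\alpha}=\Gamma(1+s)/\Gamma(1+s/\alpha)$ and the beta integral,
$$\int_{-\infty}^\infty e^{sv}h(e^v)\dd v=\frac{\Gamma(\kappa)\Gamma(s)}{\Gamma(\kappa+s/\alpha)},\quad s>0.$$
By the integral formula for the trigamma function, the second derivative of the logarithm of the right hand side is $\int_0^\infty xe^{-sx}k(x)\dd x$, where
\begin{align*}
k(x)&=\frac{1}{1-e^{-x}}-\frac{e^{-(2\alpha-2)x}}{1-e^{-\alpha x}}\\
&=1+e^{-x}\left(\frac{1}{e^x-1}-\frac{1}{e^{\alpha x}-1}\right)+e^{-(\alpha-1)x/2}\,\frac{\sinh((\alpha-3/2)x)}{\sinh(\alpha x/2)}.
\end{align*}
The difference in parentheses is positive, and it decreases because $\sinh(\alpha x/2)\geq\alpha\sinh(x/2)$. The last term is nonnegative and decreasing because $0\leq\alpha-3/2\leq\alpha/2$.

For each $s>0$, therefore, the law with density proportional to $e^{sv}h(e^v)$ is infinitely divisible, with L\'{e}vy density $e^{-s|x|}k(|x|)/|x|$ on $x<0$. Since $k$ decreases, this law is self-decomposable, and so unimodal (Yamazato 1978). The constant term in $k$ shows that for $s=1$ it is the law of $V_1-V_2$, where $V_2$ is standard exponential and independent of $V_1$. Hence $h(e^v)$ is proportional to $E[e^{-V_1};V_1>v]$, which decreases in $v$. It follows that $\log h(e^v)+sv$ is quasi-concave for every real $s$. This is equivalent to the concavity of $\log h(e^v)$.
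\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
In case (i) each $M_t$ is unimodal about zero, and so is every mixture. Assume from now on that $M$ is not symmetric about zero.

Suppose $M$ preserves unimodality. For $c>0$, so does $c^{-1/\alpha}M_{ct}$, which has the law of $M_t+d(c)t$. Here $d(c)=d_0(c^{1-1/\alpha}-1)$ if $\alpha\neq 1$ and $d(c)=d_0\log c$ if $\alpha=1$, for a constant $d_0$. By Theorem~\ref{thm1}(i), $d$ is bounded. Hence $d_0=0$, and $M$ is strictly stable.

Changing sign if necessary, assume $\rho=P(M_1>0)>1/2$. Then $\alpha\rho\leq 1$, with equality iff $\alpha>1$ and $M$ has no positive jumps. After scaling, the density $p$ of $M_1$ satisfies (Zolotarev 1986, Section 2.6)
$$\int_0^\infty x^sp(x)\dd x=\frac1\pi\Gamma(s)\Gamma(1-s/\alpha)\sin(\pi\rho s),\quad-1<s<\alpha.$$
Since $p$ is smooth and unimodal, integration by parts and analytic continuation give
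\begin{equation}
\label{mellin}
\int_0^\infty x^{s+1}p'(x)\dd x=-\Gamma(s+2)\Gamma(1-s/\alpha)\frac{\sin(\pi\rho s)}{\pi s},\quad-2<s<0.
\end{equation}
This is positive for $-2<s<-1/\rho$. Hence $p'(y_0)>0$ for some $y_0>0$.

Mix with Lebesgue measure on $[0,1]$ plus $a\delta_1$. The mixture has density $f(y)=\int_0^1t^{-1/\alpha}p(yt^{-1/\alpha})\dd t+ap(y)$, so that
$$f'(y)=\alpha y^{\alpha-2}\int_y^\infty x^{1-\alpha}p'(x)\dd x+ap'(y),\quad y>0.$$
Choose $a$ so large that $f'(y_0)>0$. If $\alpha\rho<1$, then (\ref{mellin}) is negative at $s=-\alpha$, and $f'(y)\to-\infty$ as $y\downarrow 0$. This contradicts unimodality, so $\alpha\rho=1$. Thus $\alpha>1$, $EM_1=0$, there are no positive jumps, and we may take $\psi(\theta)=\theta^\alpha$. Then $\Phi(q)\Phi'(q)=q^{2/\alpha-1}/\alpha\to 0$ as $q\downarrow 0$. Parts (ii) and (iii) of Lemma~\ref{lem2} yield $\alpha\geq 3/2$.

Conversely, let $\psi(\theta)=\theta^\alpha$ with $3/2\leq\alpha<2$. The right hand side of (\ref{H}) is $\alpha^{-1}q^{-\kappa}\exp(-yq^{1/\alpha})$, so $H_y$ has density
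$$H(t,y)=\frac{t^{\kappa-1}}{\alpha\Gamma(\kappa)}\,h(yt^{-1/\alpha}).$$
By Lemma~\ref{lem4}, the last factor is a log-concave function of $\log y-\alpha^{-1}\log t$. Hence $H$ is TP$_2$ and (\ref{lr}) holds. Let $X$ have a regular density supported in $[\eta,\infty)$, $\eta>0$. By Lemma~\ref{lem2}(i), the density of $M_X$ is unimodal on $(0,\infty)$. By (\ref{mellin}) with $\rho=1/\alpha$, the unimodal density $p$ increases on $(-\infty,y_0)$ for some $y_0>0$. The density of $M_X$ therefore increases on $(-\infty,y_0\eta^{1/\alpha})$, and $M_X$ is unimodal.
\end{proof}

{\bf Remark}. In the last paragraph, $\log p(e^v)$ has a finite limit as $v\to-\infty$ and a positive derivative at $v=\log y_0$, so it is not concave. The transition density $t^{-1/\alpha}p(yt^{-1/\alpha})$ is thus not TP$_2$ on $t,y>0$, as claimed in Section~1.

\begin{thebibliography}{10}
\bibitem{BKS}
O. E. Barndorff-Nielsen, J. Kent and M. S{\o}rensen, ``Normal variance-mean mixtures and $z$ distributions,'' {\it Internat. Statist. Rev.}, vol. 50, pp. 145--159, 1982.

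\bibitem{BT}
E. Bertin and R. Theodorescu, ``Preserving unimodality by mixing,'' {\it Statist. Probab. Lett.}, vol. 25, pp. 281--288, 1995.

\bibitem{CGMY}
P. Carr, H. Geman, D. B. Madan and M. Yor, ``Stochastic volatility for L\'{e}vy processes,'' {\it Math. Finance}, vol. 13, pp. 345--382, 2003.

\bibitem{FS}
R. A. C. Ferreira and T. Simon, ``On the log-concavity of the Wright function,'' {\it Constr. Approx.}, vol. 60, 2024.

\bibitem{FK}
S. Foss and D. Korshunov, ``Lower limits and equivalences for convolution tails,'' {\it Ann. Probab.}, vol. 35, pp. 366--383, 2007.

\bibitem{H}
P. Holgate, ``The modality of some compound Poisson distributions,'' {\it Biometrika}, vol. 57, pp. 666--667, 1970.

\bibitem{I}
I. A. Ibragimov, ``On the composition of unimodal distributions,'' {\it Theory Probab. Appl.}, vol. 1, pp. 255--260, 1956.

\bibitem{K68}
S. Karlin, {\it Total Positivity}, Stanford: Stanford Univ. Press, 1968.

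\bibitem{K14}
A. E. Kyprianou, {\it Fluctuations of L\'{e}vy Processes with Applications}, 2nd ed., Heidelberg: Springer, 2014.

\bibitem{S53}
M. R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' {\it Ann. Math. Statist.}, vol. 24, pp. 130--132, 1953.

\bibitem{S99}
K. Sato, {\it L\'{e}vy Processes and Infinitely Divisible Distributions}, Cambridge: Cambridge Univ. Press, 1999.

\bibitem{W}
T. Watanabe, ``On the strong unimodality of L\'{e}vy processes,'' {\it Nagoya Math. J.}, vol. 121, pp. 195--199, 1991.

\bibitem{Y78}
M. Yamazato, ``Unimodality of infinitely divisible distribution functions of class $L$,'' {\it Ann. Probab.}, vol. 6, pp. 523--531, 1978.

\bibitem{Y11}
Y. Yu, ``On normal variance-mean mixtures,'' 2011, arXiv:1106.2333.

\bibitem{Z}
V. M. Zolotarev, {\it One-Dimensional Stable Distributions}, Providence: Amer. Math. Soc., 1986.
\end{thebibliography}
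\end{document}
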